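# Bin Packing and Covering with Heterogeneous Bins: Maximin Shares up to a Polylogarithmic Total Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin share (MMS) fairness among $n$ agents, where an agent is a group of bins and every bin has its own item sizes. The benchmark is that each agent can split the items into $n$ bundles, each of which covers all of her bins (for goods) or fits into them (for chores). Her loss is the number of her bins left uncovered, or the number of extra copies she needs, divided by the number of her bins.

We prove that in both models some allocation makes the *sum* of all $n$ losses $O(\log^{13}n)$, whatever the numbers of bins and items. This is optimal up to the polylogarithmic factor. Other allocations give every agent an ordinal approximation ratio of $1-\tilde O(n^{-1/2})$ for covering and $1+\tilde O(n^{-1/3})$ for packing, up to one bin. In contrast, the best cardinal ratio for covering is exactly $1/n$. These are existence results, and the ordinal bounds are informative only for large $n$.

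## 1 Introduction

Indivisible items are often allocated to groups, which then divide them among their members. A common fairness benchmark is the maximin share of Budish [3]: what an agent can secure by forming $n$ bundles and receiving the worst one.

Li, Wang and Zhou [13] studied this benchmark for bin packing costs. Li, Sun, Wang and Zhou [11] added bin covering valuations and interpreted the bins as the members of a group. They distinguished two relaxations. A *cardinal* approximation relaxes the capacity of each bin, and an *ordinal* approximation relaxes the number of bins. For covering they obtained a cardinal ratio of $2/3$ and an asymptotic ordinal ratio of $3/4$. For packing they obtained an asymptotic ordinal ratio of $4/3$.

Those results assume that all members of a group agree on the sizes, and [11] closes by asking about heterogeneous members. This changes the problem substantially. When each agent has one size function, a standard reduction makes all agents rank the items in the same order. The algorithms of [11] rely on this reduction, as do the recent near-exact guarantees for additive agents [7, 14]. It is unavailable when each bin has its own size function. The number of different rankings can then be arbitrarily large compared with $n$.

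We show that heterogeneity costs almost nothing in the total number of members served, although it rules out constant cardinal approximation for covering.

### 1.1 Main Contribution

We call an instance *normalized* if every agent can form $n$ bundles, each of which covers all of her bins or, for packing, fits into them. Section 2 explains why this is the MMS benchmark.

| Setting | Total loss (Theorem 2) | Ordinal ratio for every agent (Theorem 3) | Cardinal ratio |
|---|---|---|---|
| Bin covering | $O(\log^{13}n)$ | $1-\tilde O(n^{-1/2})$ | exactly $1/n$ (Theorem 1) |
| Bin packing | $O(\log^{13}n)$ | $1+\tilde O(n^{-1/3})$ | $2$ [12] |

*Table 1: Results for normalized heterogeneous instances. The ordinal ratios allow an additive loss of one bin. Different columns refer to different allocations, and $\tilde O$ hides powers of $\log n$.*

Our main result is the bound on the total loss. It implies that, for every $\varepsilon>0$, all but $O(\varepsilon^{-1}\log^{13}n)$ agents have loss at most $\varepsilon$. It is optimal up to the polylogarithmic factor. Even with one bin per agent, a total loss of $1$ can be unavoidable in both models for all large $n$ [5], and for covering the unavoidable loss grows with $n$ [6].

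**Bin Covering Model.** For groups of equal size, the main result covers all but a $\tilde O(1/n)$ fraction of all bins. It also extends the guarantee of Feige and Grinberg [7] from individuals to heterogeneous groups of bounded size, with a larger power of the logarithm: polylogarithmically many extra bundles in the benchmark suffice to cover every bin (Corollary 1). For unbounded groups, covering every bin can require $\Omega(\sqrt n)$ extra bundles.

**Bin Packing Model.** Here the bins are unrelated machines. For groups of equal size, adding a $\tilde O(1/n)$ fraction of machines overall lets every group meet its MMS makespan exactly. An extra machine can be necessary even if each group could do all the work alone in two shifts (Proposition 2).

**Techniques.** Under a common ranking, one can round the uniform lottery over MMS bundles while preserving the load at a few checkpoints of that ranking [7]. Placing checkpoints in the ranking of every bin gives about $n$ times too many constraints.

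We instead round half of the groups at a time. The $t$ groups that still hold fractional shares absorb the error. Passing error among their bins is described by a stochastic matrix with entries at most $1/t$, and such a matrix has few large singular values. Controlling only these directions saves a factor of about $t$ in the number of constraints.

### 1.2 Other Related Work

With one bin per agent, our model is the usual additive one. For goods, Ezra and Garbuz [4] gave every agent her share for $n+O(\sqrt{n\log n})$ bundles. Feige and Grinberg [7] improved this to $n+O(\log^2n)$, and theirs is the closest earlier result. The multiplicative MMS ratio also tends to $1$ for additive agents [8, 14]. Theorem 1 shows that this fails for heterogeneous groups. For groups of unrelated machines, Li, Wang and Xing [12] proved an asymptotically tight cardinal ratio of $2$.

We borrow several ideas. Replacing an item by one of better rank appears in [4, 7]. Shaving fractional variables to pay for geometrically spaced checkpoints is the method of [7], also used in [14], and is related to the grouping of Karmarkar and Karp [10]. The random walk is that of Lovett and Meka [15], which has been applied to bin packing [9]. The final rounding is that of [2, 16]. The example in Section 3 is in the spirit of the integrality gap of Bansal and Sviridenko [1].

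## 2 Preliminaries

There are agents $a_1,\dots,a_n$, with $n\ge2$, and a finite set $M$ of items. Agent $a_i$ owns a group $G_i$ of $\kappa_i\ge1$ bins of capacity $1$. Each bin $b$ has an additive size function $s_b\ge0$.

In the covering model, $v_i(S)$ is the largest number of bins of $G_i$ that can be covered by disjoint subsets of $S$. In the packing model, $c_i(S)$ is the least number of bins that pack $S$, where every bin of $G_i$ is counted once and further copies of these bins may be added.

**Definition 1.** A *$d$-witness* of $a_i$ is a partition of $M$ into $d$ bundles $X$, each with $v_i(X)=\kappa_i$ (covering) or $c_i(X)=\kappa_i$ (packing). An instance is *normalized* if every agent has an $n$-witness.

An instance of [11] becomes normalized when each agent is given as many identical bins as her MMS. More generally, suppose a group evaluates a bundle by its best egalitarian welfare or makespan. Dividing its sizes by its MMS, when this is positive, gives it an $n$-witness.

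**Definition 2.** Under an allocation $(A_1,\dots,A_n)$, the *loss* of $a_i$ is $1-v_i(A_i)/\kappa_i$ for covering and $c_i(A_i)/\kappa_i-1$ for packing. The *total loss* is the sum of the $n$ losses. A covering allocation is *$\alpha$-CMMS* if every $A_i$ can be divided so that each bin of $G_i$ receives size at least $\alpha$.

**Cells and lists.** Fix an $n$-witness for each agent, and a division of each of its bundles among her bins. This gives each bin $b$ a family of $n$ disjoint sets, its *cells*. Their union $E_b$ is its *list*. The lists of each group partition $M$, and a bin will only receive items from its list.

For packing, each cell has size at most $1$. For covering, we lower sizes so that each cell has size exactly $1$. In both cases, every item in $E_b$ has size at most $1$ for $b$.

**Safe vectors.** When a bin is fixed, write its list as $e_1,e_2,\dots$ with sizes $s_1\ge s_2\ge\cdots$, and put $s_{|E_b|+1}=0$. For a vector $u$ on the list, let $u[r]=u(e_1)+\dots+u(e_r)$. The *size* of $u$ is
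$$\sum_r s_r\,u(e_r)=\sum_r(s_r-s_{r+1})\,u[r].$$
A vector $u\ge0$ is *safe* if
$$\sum_r(s_r-s_{r+1})\lfloor u[r]\rfloor\ge1\quad\text{(covering)},\qquad \sum_r(s_r-s_{r+1})\lceil u[r]\rceil\le1\quad\text{(packing)}.$$
Each of these sums differs from the size of $u$ by at most the largest item size in the support of $u$. In particular, for covering, every vector of size at least $2$ is safe.

**Lemma 1.** *Consider nonnegative vectors, each on the list of some bin, whose sum is at most $1$ on every item. They can be replaced by disjoint sets that use every item on which the sum equals $1$. The set replacing $u$ contains $\lfloor u[r]\rfloor$ or $\lceil u[r]\rceil$ of the first $r$ items of its list, for every $r$. If $u$ is safe, this set covers its bin or fits into it, respectively.*

*Proof.* For each vector $u$, create a directed path through the positions of its list, ending at a sink. Send flow from a source through each item $e_r$ into position $r$, in the amount $u(e_r)$. The arc leaving position $r$ then carries $u[r]$. By integrality of network flows, some integral flow rounds every arc value up or down. It defines the sets. ∎

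## 3 Cardinal Approximation for the Bin Covering Model

**Theorem 1.** *Every normalized covering instance has a $\frac1n$-CMMS allocation. For every $n\ge2$, no larger ratio can be guaranteed.*

*Proof.* Apply Lemma 1 with the constant vector $1/n$ on every list. Each bin receives size at least
$$s_n+s_{2n}+\cdots\ \ge\ \frac1n\sum_{r\ge n}s_r\ \ge\ \frac{n-(n-1)}n=\frac1n .$$

For the upper bound, take an integer $\ell\ge1$ and let $d=n+\ell-1$. Each group $G_i$ has a special bin $b_i$. There are $n-1$ top items, of size $1$ for every special bin. For each $i$ there are also $\ell$ clusters of $d$ items, each of size $1/d$ for $b_i$. For each such cluster, every group other than $G_i$ has a bin for which the items of the cluster have size $1$. All other sizes are zero. Every agent has a $d$-witness.

Suppose every bin receives positive size. Then each cluster leaves at most $\ell$ items for its special bin. Some special bin has no top item, so it receives size at most $\ell^2/d$. Taking $\ell=1$ proves the claim. ∎

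The same example shows that $d$-witnesses guarantee covering every bin only if $d-n\ge\sqrt n-1$.

## 4 Total Ordinal Loss for the Bin Covering and Packing Models

**Theorem 2.** *Every normalized covering or packing instance has an allocation with total loss $O(\log^{13}n)$. The implied constant is absolute.*

Give each bin of $G_i$ the *weight* $1/\kappa_i$. For covering we prove the following stronger statement, which Section 5 needs. With no exempt bins, it implies the covering case of Theorem 2 by Lemma 1.

**Proposition 1.** *In a normalized covering instance, declare any set of bins exempt. Let $g(e)$ be the number of exempt bins whose lists contain $e$. Apart from a set of weight $O(\log^{13}n)$, all non-exempt bins can be given safe vectors $u_b$ such that*
$$\sum_b u_b(e)\le1-\frac{g(e)}{2n}\qquad\text{for every item }e.$$

From now on we assume that all sizes are positive. For covering, raising zero sizes by a sufficiently small amount, before normalizing the cells, creates no new covering set. For packing, an item of size zero for some bin can be placed there and removed.

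We also assume that $n$ is large, since the statements are trivial for bounded $n$. (For packing, give everything to one agent.) Let $\lambda=\ln n$. We treat both models together, with $\sigma=1$ for covering and $\sigma=-1$ for packing. No bin is exempt in the packing model.

### 4.1 The Algorithm

The algorithm uses two tools. The first turns a fractional share into about $n$ safe vectors with small entries.

The *head* of a list consists of its first $h=\min\{|E_b|,n^3\}$ items. The rest is its *tail*, whose total size we denote by $\tau$. A *share* is a vector $w$ on the list, measured in units of $1/n$ of an item. It is *valid* if $0\le w\le2$ and
$$\sigma\,(w[r]-r)\ge-1\quad(r\le h),\qquad\qquad \sigma\sum_{r>h}s_r\,(w(e_r)-1)\ge0 .$$

**Lemma 2.** *Let $w$ be a valid share and let $2\le L\le n$ be an integer. There are safe vectors, called options, with all entries $O(\lambda/L)$ and the following properties.*

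*(a) For covering, there are between $n-O(L\lambda)$ and $n$ options, and their sum is at most $w$. Each stays safe if it is set to zero on tail items of total size at most $\tau/n^2$.*

*(b) For packing, there are between $n$ and $n+O(L\lambda)$ options, and their sum equals $w$.*

*Proof.* For every $j\ge0$ with $2^j\le n^3$, mark the $L$ cells whose $2^j$-th head item comes earliest. If fewer than $L$ cells have that many head items, mark all that do. Also mark the $L$ cells $X$ with the largest tail size $\tau_X$. The number $K$ of marked cells satisfies $L\le K=O(L\lambda)$, and every unmarked cell has $\tau_X\le\tau/L$.

For $r\le h$, let $\delta(r)$ count the items of marked cells among $e_1,\dots,e_r$. If $e_r$ is the $c$-th item of an unmarked cell, then
$$\delta(r)\ge\max\{L,\ Lc/2\}.\tag{1}$$

Represent the head by the segment $(0,w[h]]$, with $e_r$ occupying $(w[r-1],w[r]]$. Draw $\xi$ uniformly from $[\frac12,1]$. For each head item $e_r$ of an unmarked cell, let $I_r$ be the half-open unit interval with right endpoint
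$$r-\xi\delta(r)\quad\text{(covering)},\qquad r+1+\xi\delta(r)\quad\text{(packing)}.$$
Two such positions $r<r'$ satisfy $0\le\delta(r')-\delta(r)\le r'-r-1$, so these interv als are disjoint.

For an unmarked cell $X$, let $u_X(e_r)$ be the expected length of the part of $e_r$'s segment that lies in the intervals of $X$. These vectors sum to at most $w$. A fixed point lies in $I_r$ with probability at most $2/\delta(r)$, so by (1) all entries are $O(\lambda/L)$. Let $N(r)=|X\cap\{e_1,\dots,e_r\}|$.

(a) We have $I_r\subseteq(0,r-1]\subseteq(0,w[r]]$. Hence $u_X[r]\ge N(r)$ for $r\le h$, and $u_X$ is safe if the tail is empty.

Otherwise $h=n^3$, and some cell has at least $n^2$ head items. Some marked cell therefore has at least $n^2/2$ head items, and all the intervals end by $h-n^2/4$. Give every unmarked cell, in addition, a $1/n$ fraction of the unused segment $(h-1-n,h-1]$. Now $u_X[h]=N(h)+1$. On the tail, put
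$$u_X=\Bigl(1+\frac1n\Bigr)\frac{\tau_X}{\tau}\,w .$$
These entries are $O(1/L)$. They sum to at most $w$, because the marked cells hold at least a $1/n$ fraction of the tail's size.

After the deletion of tail items of total size at most $\tau/n^2$, the tail part of $u_X$ still has size at least $(1+1/n)(1-2/n^2)\tau_X\ge\tau_X$. The additional unit in the head pays for taking floors in the tail. So the numbers $\lfloor u_X[r]\rfloor$ dominate the prefix sums of the vector that equals the indicator of $X$ on the head and $u_X$ on the tail. That vector has size at least $1$, so $u_X$ is safe.

(b) The interval $I_r$ lies to the right of $r$, and $w[r-1]\le r$. Hence $u_X[r]\le N(r)$ for $r\le h$. If the tail is nonempty, put $u_X=\max\{0,\tau_X-s_{h+1}\}\,w/\tau$ on it. Taking ceilings adds at most $s_{h+1}$ to the size of a nonzero tail part, so $u_X$ is safe.

It remains to split the remainder $w'=w-\sum_Xu_X$. For $r\le h$, the segment $(0,r+1]$ contains the intervals of all unmarked items with positions at most $r-\delta(r)$. There are at least $r-2\delta(r)$ such items. Thus $w'[r]\le2\delta(r)+1$, and the head part of $w'$ has size at most $2K+1$. Its tail part has size at most $K+ns_{h+1}\le K+1$.

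Separate $w'$ into its restriction to items of size greater than $\frac12$ and its restriction to the other items. Divide each into $6K+4$ equal vectors, whose entries are $O(1/L)$. A vector of the first kind has entries summing to at most $1$. A vector of the second kind has size at most $\frac12$ and uses only items of size at most $\frac12$. Both kinds are safe. ∎

The second tool is a weighted form of the walk of Lovett and Meka [15].

**Lemma 3.** *Let $W\subseteq\mathbb R^P$ be a subspace of codimension at most $q$, and let $0\le\pi_j\le\pi^*$ for $j\in P$. There is a symmetric random vector $\chi\in W\cap[-1,1]^P$ such that, for every nonzero vector $c$ and every $\beta>0$,*
$$\Pr\bigl[|\langle c,\chi\rangle|>\beta\bigr]\le2e^{-\beta^2/(8\|c\|_2^2)},\qquad \mathbb E\sum_{j:\,|\chi_j|=1}\pi_j\ \ge\ \frac34\sum_j\pi_j-q\pi^* .$$

*Proof.* Run Brownian motion in $W$ from the origin for time $4$. Whenever a coordinate reaches $\pm1$, freeze it, and continue in the subspace of $W$ on which the frozen coordinates vanish. Let $\chi$ be the final point. The first bound holds because the inner product with $c$ is a continuous martingale with quadratic variation at most $4\|c\|_2^2$.

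Let $\Pi$ be the orthogonal projection onto the current subspace. The sum of $1-\Pi_{jj}$ over the unfrozen coordinates is at most $q$. Therefore
$$\sum_j\pi_j\ \ge\ \mathbb E\sum_j\pi_j\chi_j^2\ =\ \mathbb E\int_0^4\sum_j\pi_j\Pi_{jj}\ \ge\ 4\Bigl(\mathbb E\sum_{j:\,|\chi_j|<1}\pi_j-q\pi^*\Bigr),$$
which gives the second bound. ∎

**State.** Order the groups so that $\kappa_1\le\dots\le\kappa_n$. Each bin $b$ starts with the share $w_b\equiv1$. It may later exchange its share for options $u_o$ with multiplicities $x_o$. An option has the weight of its bin. The *load* of an item is
$$\sum_{b\text{ holding a share}}w_b(e)\ +\ n\sum_ox_ou_o(e),$$
which is initially $n$. Rare bad events will cause an item to be *discarded* or a bin to be *spoiled*. Items that have not been discarded are *live*.

**Phases.** Initially all groups are *waiting*. Suppose that $G_1,\dots,G_{t'}$ are waiting, and put $t=\lceil t'/2\rceil$. If $t<\lambda^{13}$, stop. Otherwise begin a phase in which $G_{t+1},\dots,G_{t'}$ are *active* and $G_1,\dots,G_t$ keep waiting.

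Every active bin that is neither exempt nor spoiled exchanges its share for the options of Lemma 2, with $L=\lceil n\lambda^{11}/t\rceil$ and $x_o=1/n$. The other active bins keep their shares unchanged from then on.

Let $F$ be the current total weight of the options with $x_o\notin\mathbb Z$. At most $n/2$ groups are active and each bin has at most $2n$ options, so $F\le n^2$. Perform the round below until $F\le\lambda^6$ or $\lceil20\lambda\rceil$ rounds have passed. Then end the phase by rounding all multiplicities down for covering, or up for packing.

**A round.** Put $\omega=\lambda^4/F\in[n^{-2},\lambda^{-2}]$ and $k=\lceil10\log_2n\rceil$.

*Step 1: create slack.* Let $\rho_o$ be the distance from $x_o$ to the nearest integer, and put
$$D(e)=2n\sum_o\rho_ou_o(e).$$
Replace each $x_o$ by $x_o-\sigma\omega\rho_o$. Let $p(e)=\min\{D(e),\,t/\lambda^4\}$ for live items and $p(e)=0$ for discarded items.

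*Step 2: define moves.* Within each bin, form as many disjoint pairs as possible of options with fractional multiplicity. Each pair is a *move*. If a bin has exactly one fractional option, that option alone is a move. The *length* of a move is the smallest current distance of its multiplicities from the integers.

A vector $\chi$ with one coordinate in $[-1,1]$ per move acts as follows. It adds $\chi_j$ times the length of move $j$ to the first multiplicity of that move. It subtracts the same amount from the second, if there is one.

The resulting change $z(e)$ in the load is linear in $\chi$ and satisfies $|z(e)|\le D(e)$. Put $\zeta(e)=z(e)/p(e)$ if $p(e)>0$, and $\zeta(e)=0$ otherwise.

*Step 3: form blocks.* Cut the list of every waiting bin, including exempt and spoiled ones, into *blocks*. The tail is one block. The head is cut greedily. After position $r$, the next block is the longest interval $B$ with
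$$p(B)\le\frac{\omega}{12k}\,(p[r]+1),\tag{2}$$
or the single next item if no nonempty interval qualifies.

Omit blocks with $p(B)=0$, and let $\mathcal B$ be the resulting family, keeping blocks of different bins distinct. Every item with $p(e)>0$ lies in exactly $t$ blocks.

Let $\mu_B$ be the probability distribution on $B$ proportional to $p(e)$ for a head block, and proportional to $s_b(e)p(e)$ for the tail of bin $b$. Define a matrix and a vector indexed by $\mathcal B$:
$$Q_{BB'}=\frac{\mu_B(B\cap B')}{t},\qquad y_B=\sum_e\mu_B(e)\zeta(e).$$

*Step 4: move.* Let $Z$ be the span of the right singular vectors of $Q$ with singular value greater than $\frac12$. Let $W$ be the subspace of all $\chi$ for which

- $Q^jy\perp Z$ for $j=0,\dots,k-1$, and
- $(Q^ky)_B=0$ for all blocks $B$ of the waiting groups with $\kappa_i\le\kappa_t/n$.

Draw $\chi$ by Lemma 3, giving each move the weight of its bin, and apply it.

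*Step 5: absorb the change.* Discard the items with $|\zeta(e)|>1$. Let $\tilde\zeta$ be zero on these items and equal to $\zeta$ elsewhere. Put
$$\tilde y_B=\sum_e\mu_B(e)\tilde\zeta(e),\qquad \phi=\sum_{j=0}^{k-1}Q^j\tilde y .$$
For each block $B$ of a waiting bin $b$ and each $e\in B$, change $w_b(e)$ by
$$\Delta w_b(e)=\frac{p(e)}t\Bigl(\frac{\sigma\omega}2+f_b(e)\Bigr),\qquad\text{where}\quad f_b(e)=-\tilde\zeta(e)+\phi_B-\frac1t\sum_{B'\ni e}\phi_{B'} .\tag{3}$$
Declare $b$ spoiled if one of its blocks has $|(Q^k\tilde y)_B|>\omega/4$.

### 4.2 The Proof of Theorem 2

There are $O(\lambda)$ phases and $O(\lambda^2)$ rounds in all. We first establish the invariants, which also show that Lemma 2 applies whenever it is used.

**Lemma 4.** *After every round the following hold.*

*(i) Every live item has load at most $n$ for covering, and at least $n$ for packing.*

*(ii) Every share satisfies $\frac12\le w_b\le\frac32$ on $E_b$.*

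*(iii) Every share held by an unspoiled bin is valid.*

*Proof.* (i) Let $e$ be live at the end of a round. Step 1 changes its load by $-\sigma\omega D(e)/2$, and Step 4 changes it by $z(e)$. In Step 5 the terms involving $\phi$ cancel, so the change is $\sigma\omega p(e)/2-z(e)$. The net change is $-\sigma\omega(D(e)-p(e))/2$, which has the required sign. So does the rounding at the end of a phase.

(ii) The matrix $Q$ is nonnegative and its rows sum to $1$. Since $|\tilde\zeta|\le1$, we get $|\phi_B|\le k$ and $|f_b(e)|\le3k$. As $p(e)\le t/\lambda^4$, a round changes each entry of a share by $O(\lambda^{-3})$. The total change is $O(1/\lambda)$.

(iii) For a block $B$ of $b$,
$$\sum_e\mu_B(e)f_b(e)=\bigl(-\tilde y+(I-Q)\phi\bigr)_B=-(Q^k\tilde y)_B .$$
If $b$ is not spoiled, the $\mu_B$-average of $\omega/2+\sigma f_b$ is therefore at least $\omega/4$. For the tail block, this preserves the second validity condition. For the head, it gives $t\sigma\,\Delta w_b[r]\ge\omega p[r]/4$ whenever position $r$ ends a block.

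Any other head position $r'$ lies in a block $B$ that satisfies (2). If that block starts after position $r$, then
$$t\sigma\,\Delta w_b[r']\ \ge\ \frac\omega4\,p[r]-3k\,p(B)\ \ge\ -\frac\omega4 .$$
Over all rounds, $\sigma w_b[r']$ thus decreases by less than $1$. ∎

**Lemma 5.** *Conditioned on the past, a round reduces $F$ by at least $F/10$ in expectation.*

*Proof.* Any two consecutive head blocks, before omissions, multiply $p[r]+1$ by more than $1+\omega/(12k)$. Since $p[h]\le n^4$, each bin has at most $J$ blocks, where
$$J=O(\lambda^2/\omega)=O(F/\lambda^2).$$
In particular, $J\le n^2$ and $|\mathcal B|\le t\kappa_tJ$.

The entries of $Q$ lie in $[0,1/t]$ and its rows sum to $1$, so its squared Frobenius norm is at most $|\mathcal B|/t$. Hence
$$\dim Z\le4|\mathcal B|/t\le4\kappa_tJ .$$
The groups with $\kappa_i\le\kappa_t/n$ have at most $\kappa_tJ$ blocks together. Thus $W$ has codimension at most $(4k+1)\kappa_tJ=O(\kappa_tF/\lambda)$.

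The moves have total weight at least $F/3$, and each has weight at most $1/\kappa_t$. For every move, at least one of the values $\chi_j=\pm1$ makes a multiplicity integral. Integral multiplicities never change. By Lemma 3 and symmetry, the expected decrease in $F$ is at least
$$\frac12\Bigl(\frac34\cdot\frac F3-O(F/\lambda)\Bigr)\ge\frac F{10}.\qquad∎$$

**Lemma 6.** *Conditioned on the past, a round discards any given item with probability at most $n^{-20}$. The expected weight of the bins that it spoils is at most $n^{-2}$.*

*Proof.* Let $Y(e)=n\sum_ox_ou_o(e)$, summed over the options of the current phase. At most $t$ groups are active, so initially $Y(e)\le3t/2$. While $e$ stays live, Step 1 multiplies $Y(e)$ by at most $1+\lambda^{-2}$, and Step 4 adds at most $t/\lambda^4$. Hence $Y(e)\le2t$ as long as $e$ is live. It follows that $D(e)\le4t$ for live items and that $|\zeta|\le4\lambda^4$.

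Write $z(e)=\langle c,\chi\rangle$. The length of a move is at most $\min\{1,x_o\}$ for each of its options, and $nu_o(e)=O(n\lambda/L)=O(t/\lambda^{10})$. Therefore
$$\|c\|_2^2\le\sum_ox_o\,(nu_o(e))^2=O(t^2/\lambda^{10}).$$
Discarding $e$ requires $|z(e)|>t/\lambda^4$. By Lemma 3, this has probability at most $2e^{-\Omega(\lambda^2)}\le n^{-20}$.

Consequently $\mathbb E|y_B-\tilde y_B|\le n^{-19}$ for every block. Since $Q$ is stochastic, the same bound holds for every entry of $Q^k(y-\tilde y)$.

The first set of constraints in Step 4 gives $\|Q^{j+1}y\|_2\le\frac12\|Q^jy\|_2$ for $j<k$. Hence
$$\|Q^ky\|_1\le2^{-k}\cdot4\lambda^4|\mathcal B|\le n^{-6}\kappa_t .$$
Let $\pi_B$ be the weight of the bin that owns $B$, so that $\sum_B\pi_B\le tJ\le n^3$. By the second set of constraints, $Q^ky$ is supported on blocks with $\pi_B\le n/\kappa_t$. The expected weight of the spoiled bins is thus at most
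$$\frac4\omega\sum_B\pi_B\,\mathbb E\bigl|(Q^k\tilde y)_B\bigr|\ \le\ 4n^2\,(n^{-5}+n^{-16})\ \le\ n^{-2}.\qquad∎$$

*Proof of Proposition 1 and Theorem 2.* For a bin that receives options, let $x(b)$ be the sum of their multiplicities. A pair move preserves $x(b)$. A single move keeps it between its floor and its ceiling. Hence $x(b)\le1$ at all times for covering, and $x(b)\ge1$ at all times for packing.

We bound the weighted sum of $|1-x(b)|=\sigma(1-x(b))$ over the bins that receive options in one phase.

- Initially it is $O(tL\lambda/n)=O(\lambda^{12})$, by Lemma 2.
- Step 1 adds at most $\omega F=\lambda^4$ per round.
- Step 4 does not change its expectation.
- The final rounding adds at most the last value of $F$. By Lemma 5, this has expectation at most $\lambda^6+0.9^{20\lambda}n^2\le\lambda^6+1$.

Summed over all phases, the expectation is $O(\lambda^{13})$. The groups still waiting at the end also have total weight $O(\lambda^{13})$. By Lemma 6, the spoiled bins have expected weight $O(\lambda^2/n^2)$, and each item is discarded with probability at most $n^{-19}$.

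*Covering.* Call a bin *damaged* if one of its head items is discarded, or if its discarded tail items have size greater than $\tau/n^2$. This has probability at most $(n^3+n^2)n^{-19}$.

Give each undamaged bin with $x(b)=1$ its chosen option, set to zero on the discarded items. This vector is safe by Lemma 2(a). Exempt bins still hold shares of at least $\frac12$, so Lemma 4(i) shows that the vectors sum to at most $1-g(e)/(2n)$. The non-exempt bins without a vector have expected weight $O(\lambda^{13})$. Some outcome attains this bound, which proves Proposition 1.

*Packing.* Take $x_o$ copies of each option, and the vector $w_b/n$ for each bin that still holds a share. By Lemma 4(i), they sum to at least $1$ on every live item. Lower their entries until the sum is $1$ on live items and $0$ on discarded items. This preserves safety.

Apply Lemma 1. Each set arising from an option fits into one copy of its bin. For the remaining items, recall that first fit packs items of total size $S$, each of size at most $1$, into at most $1+2S$ bins.

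- A bin that is still waiting receives size at most $\frac32+1$, so six copies suffice.
- A spoiled bin needs at most $n$ copies, since these hold its whole list.
- Each bin of $G_1$ takes the discarded items in its list. In expectation, it needs at most two further copies.

The expected total loss is $O(\lambda^{13})$, and some outcome attains this bound. ∎

## 5 Ordinal Approximation for Every Agent

Theorem 2 allows a few agents to bear all the loss. We now bound each agent's loss separately.

**Theorem 3.** *Every normalized covering instance has an allocation with*
$$v_i(A_i)\ge\bigl(1-O(n^{-1/2}\log^{13/2}n)\bigr)\kappa_i-1\quad\text{for all }i.$$
*Every normalized packing instance has an allocation with*
$$c_i(A_i)\le\bigl(1+O(n^{-1/3}\log^{3/2}n)\bigr)\kappa_i+1\quad\text{for all }i.$$

*Proof.* Again we may assume that $n$ is large.

*Covering.* Let $\Lambda=C\lambda^{13}$ be the bound in Proposition 1, and put $\varepsilon=4\sqrt{\Lambda/n}$. Independently for each group, exempt $\lceil\varepsilon\kappa_i\rceil$ uniformly random bins. By the Chernoff bound, an item has $g(e)<\varepsilon n/2$ with probability at most $e^{-\varepsilon n/8}$.

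Call a bin *starved* if such items make up more than half of the size of its list. This has probability at most $2e^{-\varepsilon n/8}$. We can therefore fix the exempt bins so that the starved bins have total weight at most $\varepsilon$.

Apply Proposition 1. In at most $\Lambda/\varepsilon=\varepsilon n/16$ groups, the non-exempt bins without a vector have weight greater than $\varepsilon$. Give every bin of those groups the vector $8g(e)/(\varepsilon n^2)$ on its list instead. These vectors sum to at most $g(e)/(2n)$, which is available. For a bin that is not starved, the new vector has size at least $2$ and is safe. By Lemma 1, each group is left with at most $2\varepsilon\kappa_i+1$ uncovered bins.

*Packing.* Apply Lemma 2(b) with $w\equiv1$ and $L=\lceil n^{2/3}\rceil$ to the bins of $G_2,\dots,G_n$. Put $\varepsilon=\lambda^{3/2}n^{-1/3}$. For each group, lay out its options bin by bin as consecutive intervals of length $(1+\varepsilon)/(n-1)$. Choose those that meet a uniformly shifted copy of $\mathbb Z$, using independent shifts for different groups. Every bin gets at least one option, and $G_i$ gets at most $(1+O(\varepsilon))\kappa_i+1$ options.

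On each item, the chosen options sum to a random variable with mean $1+\varepsilon$. It is a sum of $n-1$ independent terms, each $O(\lambda/L)$. So it is below $1$ with probability $e^{-\Omega(\lambda^2)}$.

Give the items for which this happens to $G_1$, and assign the rest by Lemma 1 as before. A bin of $G_1$ overflows with probability at most $ne^{-\Omega(\lambda^2)}$, and then $n$ copies suffice. In some outcome, $G_1$ therefore needs at most $\varepsilon\kappa_1$ extra bins. ∎

For covering, the loss can also be traded for extra bundles in the benchmark.

**Corollary 1.** *There is an absolute constant $C$ with the following property. If every agent in a covering instance has a $d$-witness with $d>n$, then some allocation gives every agent loss at most $C\log^{13}d/(d-n)$. In particular, all bins can be covered if $d-n>C\log^{13}d\cdot\max_i\kappa_i$.*

*Proof.* Add $d-n$ copies of $a_1$, exempt all their bins, and apply Proposition 1 with $d$ agents. A fraction $(d-n)/(2d)$ of every item remains free.

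Take the $\lfloor(d-n)/4\rfloor$ original groups with the largest weight of bins without a vector, or all groups if there are fewer. Give each of their bins the constant vector $2/d$ instead, which is safe. Every other group has loss $O(\log^{13}d)/(d-n)$. ∎

For packing with unbounded groups, no nontrivial change in the number of bundles removes the loss.

**Proposition 2.** *For every $n$, there is a packing instance in which every agent has a $2$-witness, but every allocation needs an extra bin.*

*Proof.* The items are all sequences of distinct elements of $\{1,\dots,n\}$, including the empty sequence. For every sequence $S$ and every $i$ not in $S$, group $G_i$ has a bin $(S,i)$. For this bin, item $S$ has size $1$. Each item that begins with $S$ followed by $i$ has size $1/|M|$. All other items have size $2$.

The sequences that contain $i$ and those that do not form a $2$-witness of $a_i$.

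Suppose no extra bin is used. The empty sequence fills some bin $(\emptyset,i_1)$. The item $(i_1)$ must then fill some bin $((i_1),i_2)$, and so on. Finally, every bin into which $(i_1,\dots,i_n)$ could fit is already full, a contradiction. ∎

## 6 Conclusion

For normalized instances with heterogeneous bins, the total ordinal loss is polylogarithmic in the number of agents, in both the covering and the packing model. Every agent can also be guaranteed an ordinal ratio tending to $1$ as $n$ grows, up to one bin. The best cardinal ratio for covering is $1/n$.

We do not know whether the rates in Theorem 3 are optimal. The main open question is whether the loss in Theorem 2 can be spread evenly, giving each agent a ratio within $\tilde O(1/n)$ of $1$ up to a small additive term. We have not optimized the exponent $13$. Our construction also takes the witnesses as given, and it remains to obtain the same guarantees in polynomial time from the sizes alone.
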